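# A Short Proof of Inapproximability for Influence Tail Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail bound optimization asks for a seed set that maximizes the reach attained with probability at least $\eta$. Simpson, Lakshmanan, Srinivasan and Thomo state that, in directed $N$-node networks under the Independent Cascade model, this problem is NP-hard to approximate within $1/N^{1-\epsilon}$ for every $\epsilon>0$. We give a short, elementary proof. The network consists of the triples of an exact cover instance and one unreliable path per element. The analysis is one counting observation and two probability estimates. The same network yields their other two hardness theorems.

As in the original problem, $\eta$ is part of the input, and the short proof takes it exponentially close to 1. A separate, longer argument shows that the same hardness holds for every fixed rational $\eta\in(0,1)$.

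**Keywords:** Influence Maximization, Tail Bounds, Independent Cascade, Hardness of Approximation

## 1 Introduction

A campaign on a social network is often run only once, so its sponsor may care more about a likely outcome than an average one. The *expected* reach of a seed set can be maximized to within a constant factor [5]. Simpson et al. [8] consider objectives based on the *tail* of the reach distribution and state three hardness theorems. The strongest, which we take as their main theorem, says that the reach guaranteed with probability $\eta$ is NP-hard to approximate within $1/N^{1-\epsilon}$.

The published text of [8] gives no proofs of these theorems, and we know of no published proof of the main one. We can therefore compare our argument only with those for related problems. Kempe et al. [5] introduced the set–element network that we start from, and used padding to obtain $N^{1-\epsilon}$ gaps in more general diffusion models. He and Kempe [2] obtain such a gap for a worst case over several influence functions, whereas here there is only one network and one distribution. The closest work is by Zhang et al. [10]. They show that the guaranteed reach of a *given* seed set is hard to approximate, by placing many leaves behind a single hub. That padding does not carry over to seed selection, because an algorithm can simply seed the hub.

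We pad with paths whose edges fail with a tiny probability $q$. Such a path has no hub: wherever it is entered, the cascade can stop at once. Each entry point into the paths contributes a factor $q$ to the probability of stopping, and only an exact cover has the largest possible number of entry points. The underlying principle, that small cuts govern reliability when failures are rare, is classical [6].

We make three contributions. (1) We prove the main theorem of [8] in full (Theorem 4.2), using only the NP-completeness of exact cover, a union bound and independence. The proof needs no concentration inequality, gap version of a covering problem, or exchange argument for misplaced seeds. (2) We derive the other two theorems of [8] from the same network (Theorems 3.1 and 4.1). These two also follow readily from arguments in [10]. (3) We extend the main theorem to every fixed rational $\eta\in(0,1)$ (Theorem 4.3). Nothing else depends on this extension. Problems 2–4 and the first three theorems keep their numbers from [8].

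## 2 Preliminaries

**Independent Cascade Model.** A network is a directed graph $G=(V,E)$ with $N=|V|$ nodes and a probability in $(0,1]$ on each edge. In a random possible world $g$, each edge is independently *live* with its probability, and otherwise *fails*. The set $R_g(S)$ consists of the nodes reachable from $S$ along live edges, including $S$ itself. The *guaranteed reach* of $S$ is
$$r_\eta(S)=\max\{r:\Pr[\,|R_g(S)|\ge r\,]\ge\eta\}.$$
All probabilities in an input are rationals written in binary. An algorithm *approximates within* $\gamma$ if it returns a feasible seed set whose value is at least $\gamma$ times the optimum.

**Exact Cover.** An instance of Exact Cover by 3-Sets (X3C) is a set $X$ of $m=3b$ elements, with $b\ge1$, and a family of $n\le m^3$ distinct triples of $X$. An *exact cover* is a set of $b$ pairwise disjoint triples from the family. Deciding whether one exists is NP-complete [1, 3].

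**The Network.** Given an X3C instance, an integer $L\ge 1$ and $q\in[0,1)$, define $G(L,q)$ as follows.

- For each $x\in X$ there is a directed path $P_x$ on $L$ new nodes. Each of its edges has probability $1-q$.
- For each triple there is one node. It has an edge of probability 1 to the first node of $P_x$ for each of its three elements $x$.

Thus $N=n+mL$. The *entry set* $A(S)$ of a seed set $S$ consists of the path nodes that belong to $S$ or are out-neighbours of a triple in $S$.

**Lemma 1.** *Let $|S|\le b$. If $S$ is an exact cover, then $A(S)$ consists of the first nodes of all $m$ paths. Otherwise $|A(S)|\le m-1$.*

*Proof.* The first claim is immediate. A triple in $S$ contributes three nodes to $A(S)$, and any other seed contributes one. So $|A(S)|\ge 3b$ forces $S$ to consist of $b$ pairwise disjoint triples. ∎

## 3 Seed Set Queries

In a query the seed set is given. Problem 1 of [8] asks for $r_\eta(S)$ and is treated in [10]. The other query asks for a tail probability.

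**Problem 2.** *Given a network, a seed set $S$ and an integer $r$, compute $\Pr[\,|R_g(S)|\ge r\,]$.*

**Theorem 3.1.** *Problem 2 is #P-hard under polynomial-time Turing reductions.*

*Proof.* Counting the perfect matchings of a bipartite graph with $b$ vertices on each side is #P-hard [9]. Give each right vertex $w$ a twin $w'$, and turn each edge $uw$ into the triple $\{u,w,w'\}$. Perfect matchings then correspond bijectively to exact covers.

Take $G(L,0)$ with $L=n+1$. Add a new node, the only seed, with an edge of probability $1/2$ to every triple. The activated triples form a uniformly random subfamily $D$, and the reach is $1+|D|+L\,|\bigcup D|$. Since $|D|<L$, this equals $r=1+b+mL$ exactly when $|\bigcup D|=m$ and $|D|=b$, that is, when $D$ is an exact cover. The number of exact covers is therefore
$$2^n\big(\Pr[\,|R_g(S)|\ge r\,]-\Pr[\,|R_g(S)|\ge r+1\,]\big).\qquad∎$$

**Remark.** Zhang et al. [10] deduce this hardness from that of expected reach, by summing the tail probabilities.

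## 4 Seed Set Search

We now choose the seeds, subject to a budget $b$. The proofs are the same whether the budget means $|S|\le b$ or $|S|=b$.

**Problem 3.** *Given a network, $b$ and $r$, find $S$ within the budget that maximizes $\Pr[\,|R_g(S)|\ge r\,]$.*

**Problem 4.** *Given a network, $b$ and $\eta$, find $S$ within the budget that maximizes $r_\eta(S)$.*

**Theorem 4.1.** *For every $\gamma\in(0,1]$, approximating Problem 3 within $\gamma$ is NP-hard.*

*Proof.* Take $G(1,0)$ and $r=4b$. The reached set is always $S\cup A(S)$. By Lemma 1 it has $4b$ nodes if $S$ is an exact cover, and fewer otherwise. So the objective is 1 on exact covers and 0 on all other feasible sets. Any $\gamma$-approximation thus finds an exact cover whenever one exists. ∎

**Theorem 4.2 (main theorem).** *For every $\epsilon>0$, approximating Problem 4 within $1/N^{1-\epsilon}$ is NP-hard.*

*Proof.* We may assume $\epsilon\le1$. Given an X3C instance, take the network $G(L,q)$ with budget $b$, where
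$$L=(4b)^{\lceil 3/\epsilon\rceil},\qquad q=\frac1{2L^m},\qquad \eta=1-(Lq)^m=1-\tfrac12q^{m-1}.$$
The network has polynomial size, and $q$ and $\eta$ have $O(m^2\log L)$ bits. Let $|S|\le b$.

*If $S$ is an exact cover, then $r_\eta(S)\ge L$.* The first node of every path is reached. Each path contains a failed edge with probability at most $Lq$, independently of the other paths. So with probability at least $1-(Lq)^m=\eta$, some path is entirely live and all $L$ of its nodes are reached.

*If $S$ is not an exact cover, then $r_\eta(S)<4b$.* By Lemma 1, $A(S)$ has at most $m-1$ nodes, and each has at most one outgoing edge. All these edges fail with probability at least $q^{m-1}>1-\eta$. In that event the reached set is $S\cup A(S)$, which has at most $b+m-1<4b$ nodes.

Finally, $n\le m^3\le L$ gives $L\le N\le 4bL$, so
$$\frac{L}{N^{1-\epsilon}}=\frac LN\cdot N^\epsilon\ \ge\ \frac{L^\epsilon}{4b}\ \ge\ 4b.$$
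If an exact cover exists, a $1/N^{1-\epsilon}$-approximation therefore returns a set $S$ with $r_\eta(S)\ge4b$, and this set must be an exact cover. Checking whether the output is an exact cover decides X3C. ∎

This completes the proofs of all three hardness theorems of [8].

### 4.1 Fixed Target Probabilities

The proof above takes $\eta$ exponentially close to 1. We now show that hardness does not depend on this choice.

**Theorem 4.3.** *Fix a rational $\eta\in(0,1)$ and $\epsilon>0$. Approximating Problem 4 with this $\eta$ within $1/N^{1-\epsilon}$ is NP-hard, even when all edge probabilities have $O(\log N)$ bits.*

We replace each path by a slightly supercritical random digraph. The next lemma combines the standard exploration of such a digraph [4] with the gambler's ruin martingale.

**Lemma 2.** *Consider a disjoint union of complete digraphs on $L$ nodes each, with all edge probabilities equal to $p$. Let $A$ be a set of $j$ nodes, let $\tau=|R_g(A)|$, and let $0<z<1$.*

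*(a) If $r\in\{1,\dots,L\}$ and $(1-p(1-z))^{L-r}\le z$, then $\Pr[\tau<r]\le z^j$.*

*(b) If $\rho:=(1-p(1-z))^L/z>1$, then $\Pr[\tau\le s]\ge z^j-\rho^{-s}$ for every integer $s\ge0$.*

*Proof.* Process the reached nodes one at a time, each time revealing the edges from the current node to the nodes not yet reached. Let $Z_t$ be the number of reached but unprocessed nodes after $t$ steps. Then $Z_0=j$, and $\tau$ is the first $t$ with $Z_t=0$. If the current node's digraph has $u$ unreached nodes, then $Z_{t+1}-Z_t$ is distributed as $\mathrm{Bin}(u,p)-1$. Hence
$$\mathbb E[z^{Z_{t+1}}\mid\text{history}]=z^{Z_t}\,(1-p(1-z))^u/z.$$

(a) Stop at the first time $T$ at which $Z_T=0$ or at least $r$ nodes have been reached. Then $T\le r$. Before time $T$ we have $u\ge L-r$, so $z^{Z_t}$ is a supermartingale up to $T$. Since $\tau<r$ implies $Z_T=0$, we get $\Pr[\tau<r]\le\mathbb E[z^{Z_T}]\le z^j$.

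(b) Since $u\le L$, the process $z^{Z_t}\rho^{-t}$ is a submartingale up to $\tau$. Stopping it at $\min(\tau,s)$ gives $z^j\le\Pr[\tau\le s]+\rho^{-s}$. ∎

*Proof of Theorem 4.3.* Assume $\epsilon\le 1$. Implied constants may depend on $\eta$. We may assume that $m$ is large, since instances of bounded size can be solved directly. Put
$$\theta=1-\eta,\qquad \alpha=\frac{\ln(1/\theta)}{m},\qquad \beta=\frac{\ln(1/\theta)}{m-1/2},\qquad \psi(t)=\frac{t}{1-e^{-t}}.$$
As $t\to0$, we have $\psi(t)\to1$ and $\psi'(t)\to1/2$. Since $\beta-\alpha=\Theta(m^{-2})$, also $\psi(\beta)-\psi(\alpha)=\Theta(m^{-2})$. By evaluating $\psi$ to $O(\log m)$ bits, we can thus compute a multiple $\lambda\le2$ of $m^{-3}$ with
$$\psi(\alpha)+m^{-3}\le\lambda\le\psi(\beta)-m^{-3}.$$

Let $c=\lceil12/\epsilon\rceil$, $L=m^c$ and $p=\lambda/L$. In the network of Section 2, replace each path by the complete digraph on the same $L$ nodes, with all edge probabilities $p$. Keep the edges leaving the triples and the definition of $A(S)$, so that Lemma 1 still applies. For $|S|\le b$ and $\tau=|R_g(A(S))|$ we have $\tau\le|R_g(S)|\le b+\tau$.

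*If $S$ is an exact cover, then $r_\eta(S)\ge m^{c-4}$.* Take $z=e^{-\alpha}$ and $r=m^{c-4}$. Then $(L-r)p=\lambda(1-m^{-4})\ge\psi(\alpha)$, so
$$(1-p(1-z))^{L-r}\le e^{-\psi(\alpha)(1-z)}=z.$$
Lemma 2(a) with $j=m$ gives $\Pr[\tau<r]\le e^{-\alpha m}=1-\eta$.

*If $S$ is not an exact cover, then $r_\eta(S)<m^6$.* Take $z=e^{-\beta}$, so that $1-z=\Theta(1/m)$. Using $\ln(1-t)\ge-t-t^2$ for $0\le t\le1/2$, we get
$$\ln\rho\ \ge\ \beta-\lambda(1-z)-Lp^2\ =\ (1-z)(\psi(\beta)-\lambda)-\lambda^2/L\ =\ \Omega(m^{-4}).$$
Lemma 2(b) with $j\le m-1$ and $s=m^5$ now gives
$$\Pr[\tau\le m^5]\ \ge\ e^{-\beta(m-1)}-e^{-\Omega(m)}\ =\ \theta e^{\beta/2}-e^{-\Omega(m)}\ >\ \theta,$$
where the last step uses $\beta=\Theta(1/m)$. Hence $r_\eta(S)\le b+m^5<m^6$.

Finally, $N\le m^{c+2}$, so $m^{c-4}/N^{1-\epsilon}\ge m^{(c+2)\epsilon-6}\ge m^6$. As before, a $1/N^{1-\epsilon}$-approximation returns an exact cover whenever one exists. ∎

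**Remark.** Unless P = NP, Theorem 4.3 does not extend to $\eta=1$. The value $r_1(S)$ counts the nodes reachable from $S$ along edges of probability 1. This is a coverage function, which the greedy algorithm maximizes within $1-1/e$ [7].

## 5 Conclusion

The inapproximability of guaranteed reach follows from counting entry points. An exact cover gives a cascade $3b$ chances to run down a long path, every other feasible seed set gives it fewer, and the threshold $\eta$ detects the difference. Replacing the paths by random digraphs gives the same hardness at every fixed rational target probability in $(0,1)$. All our reductions use directed networks under the Independent Cascade model, and we make no claim about other models.
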